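\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\RP}{\mathbb{RP}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Nonsingular spaces of Gaussian matrices]{Bounds on the probability that three or four real Gaussian matrices span a nonsingular space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,B$ be independent standard real Gaussian $N\times N$ matrices. The spherical ensemble matrix $AB^{-1}$ has no real eigenvalues precisely when every nonzero real linear combination of $A$ and $B$ is invertible. For even $N$ the logarithm of the probability of this event is known to be of order $-\sqrt N$. We consider the same event for three and for four matrices, when it is possible only if $4$ divides $N$. For each $\epsilon>0$ and all large such $N$, both probabilities are shown to lie between $\exp(-N^{3/2+\epsilon})$ and $\exp(-N^{1-\epsilon})$. Thus the $\sqrt N$ law does not extend beyond two matrices, but for three or four matrices the event is still not a large deviation at speed $N^2$. The lower bound comes from a construction which makes a typical quadruple span a nonsingular space by changing $N^{1/2+\epsilon}$ rows and columns. The same bounds hold for the probability that a Gaussian $3\times N\times 2N$ or $4\times N\times 3N$ tensor has real rank larger than its longest side. The exact exponents are left open.
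\end{abstract}

\maketitle

\section{Introduction}
A matrix with independent standard real Gaussian entries (a GinOE matrix) of size $N$ has on average of order $\sqrt N$ real eigenvalues. So does the real spherical ensemble matrix $AB^{-1}$ formed from two independent GinOE matrices \cite{EKS94}. For the latter, the probabilities $p^{\rm r}_{N,M}$ of exactly $M$ real eigenvalues have a generating function which factorises \cite{FM12}. From this, Forrester \cite{Fo25} obtained
\begin{equation}\label{1.1}
\log p^{\rm r}_{N,0}\sim-\sqrt{\pi N/8}\,\zeta(3/2)\qquad(N\text{ even}).
\end{equation}
There are analogous results for the GinOE \cite{K16} and for its elliptic deformation \cite{BMS23,BJLS25}. By contrast, forcing a positive fraction of the eigenvalues to be real changes the macroscopic eigenvalue density, and the logarithm of the probability is then of order $-N^2$; see \cite{GPTW16} for the GinOE and \cite{BF11,Fo25} for the spherical ensemble.

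The event in (\ref{1.1}) can be described without reference to eigenvalues. For independent $N\times N$ GinOE matrices $A_1,\dots,A_k$ write $A(x)=x_1A_1+\cdots+x_kA_k$, and set
$$
p_N^{(k)}=\Pr\big(\det A(x)\ne0\text{ for all }x\in\R^k\setminus\{0\}\big).
$$
Then $p^{(2)}_N=p^{\rm r}_{N,0}$. A $k$-dimensional space of real matrices whose nonzero elements are all invertible, or nonsingular space, exists exactly when $k$ is at most the Radon--Hurwitz number of $N$ \cite{ALP65}. For $k=3$ and for $k=4$ this means that $4$ divides $N$. Lerario and Lundberg \cite[\S1]{LL13} asked for the probability that a random space is nonsingular, in the setting of the Hermitian Gaussian ensembles. The quantity $p^{(k)}_N$ is its GinOE counterpart.

These probabilities also occur in the study of tensor rank. A tuple spanning a nonsingular space is there called an absolutely nonsingular tensor, and such tuples are responsible for the format $k\times N\times(k-1)N$ having more than one typical rank \cite{SMS12}. For $k\ge3$, the geometric description of rank probabilities in \cite{BER24} identifies $p^{(k)}_N$ with the probability that a standard Gaussian tensor of this format has real rank greater than $(k-1)N$. We recall the argument in \S\ref{S4.4}.

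For fixed $k\ge3$ not exceeding the Radon--Hurwitz number, one immediately has
\begin{equation}\label{1.2}
e^{-CN^2}\le p_N^{(k)}\le e^{-c\sqrt N}.
\end{equation}
The upper bound follows from (\ref{1.1}). The lower bound is the cost of shifting the $A_i$ by a large multiple of $\sqrt N$ times a Radon--Hurwitz family. We know of no earlier improvement to either exponent. Our aim is to show that for $k=3,4$ neither is correct. The main result is the lower bound.

\begin{prop}\label{P1}
Let $\epsilon>0$. For all sufficiently large $N$ divisible by $4$,
$$
p_N^{(3)}\ge p_N^{(4)}\ge\exp(-N^{3/2+\epsilon}).
$$
\end{prop}

In particular $N^{-2}\log p_N^{(k)}\to0$ along multiples of $4$ for $k=3,4$, as it does for two matrices. The second result shows that (\ref{1.1}) nonetheless has no extension to $k\ge3$, whatever constant is put in place of $\zeta(3/2)$.

\begin{prop}\label{P2}
Let $\epsilon>0$. For all sufficiently large $N$ and all $k\ge3$,
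$$
p_N^{(k)}\le p_N^{(3)}\le\exp(-N^{1-\epsilon}).
$$
\end{prop}

The two exponents do not match. We expect the upper bound to be sharp for $k=3$ and the lower bound to be sharp for $k=4$, but prove neither statement; see Remark \ref{R2}.

The derivation of (\ref{1.1}) rests on the generalised Schur decomposition, which has no analogue for three matrices. We work instead with the kernel of $A(x)$ after some rows have been deleted, regarded as a function of $x$. Section \ref{S2} gives estimates for the angles between such kernels. In Section \ref{S3} we prove Proposition \ref{P1} by choosing a frame for the kernel and encoding it in $N^{1/2+\epsilon}$ rows and columns. In Section \ref{S4} we prove Proposition \ref{P2} by revealing the rows in blocks.

\section{Random sections of a pair of subspaces}\label{S2}

\subsection{Notation and Gaussian estimates}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $X^+$ for the pseudo-inverse, and $P_E$ for the orthogonal projection onto $E$. The smallest angle $\beta(E,F)\in[0,\pi/2]$ between two subspaces is defined by $\cos\beta(E,F)=\|P_EP_F\|$. If $\dim E=\dim F$ then $\|P_E-P_F\|=\|(I-P_F)P_E\|$. The letters $c,C$ denote positive constants which may change from line to line. In this section they are absolute.

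We use the following known facts, in which $\Gamma$ is a standard Gaussian matrix.
\begin{enumerate}
\item[(G1)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The points at distance at least $t$ from a set of Gaussian measure at least $1/2$ have measure at most $e^{-t^2/2}$. Also $\E\|X\Gamma Y\|\le\|X\|_F\|Y\|+\|X\|\|Y\|_F$ for fixed $X,Y$ (Chevet's inequality). See \cite{LT91}.
\item[(G2)] Let $\Gamma$ be $(r-s)\times r$, with $1\le s<r$. Then $\|\Gamma^+\|\le C\sqrt r/s$ with probability at least $1-Ce^{-cs}$ \cite{RV09}. Moreover $\|\Gamma^+\|_F^2$ is the sum over the rows of the inverse squared distance to the span of the other rows, and each squared distance has the $\chi^2_{s+1}$ distribution.
\item[(G3)] Let $\Gamma$ be $r\times r$ and $1\le j\le r/2$. Its $j$-th smallest singular value is at most $Cj/\sqrt r$ with probability at least $1-Ce^{-cj^2}$ \cite{Sz91}.
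\item[(G4)] A polynomial $f$ of degree at most $b$ in Gaussian variables satisfies $\|f\|_{L^p}\le(p-1)^{b/2}\|f\|_{L^2}$ for $p\ge2$ \cite{Ja97}.
\end{enumerate}
We need one further estimate. If $\Gamma$ is $2s\times s$ and $X=X_0+\Gamma$, with $X_0$ any fixed matrix, then
\begin{equation}\label{2.1}
\Pr\big(|Xz|\ge c\sqrt s\,|z|\text{ for all }z\big)\ge1-e^{-s}.
\end{equation}
Indeed, for a unit vector $z$, the reciprocal of $z^\top(X^\top X)^{-1}z$ is the squared distance from $Xz$ to $X(z^\perp)$. Conditionally on $X|_{z^\perp}$ this is a noncentral $\chi^2_{s+1}$ variable, so it is less than $\eta^2s$ with probability at most $(C\eta)^s$. Now take $\eta$ small, and use that $\|(X^\top X)^{-1}\|$ is at most twice the maximum of the quadratic form over a $1/4$-net of at most $9^s$ points.

\subsection{Growth of the angles}
The next result says that cutting two subspaces by the same random hyperplanes pushes them apart at a definite rate.

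\begin{prop}\label{P3}
Let $E,F\subset\R^M$ have dimension $r$, let $1\le s<r$, and let $G$ be an $(r-s)\times M$ standard Gaussian matrix. Put $E'=E\cap\ker G$ and $F'=F\cap\ker G$. With probability at least $1-Cre^{-cs}$,
\begin{align}
\tan\beta(E',F')&\ge c\sqrt{r/s}\,\tan\beta(E,F),\label{2.2}\\
\|P_{E'}-P_{F'}\|&\le C\sqrt{r/s}\,\|P_E-P_F\|\qquad\text{if }\|P_E-P_F\|\le cs/r.\label{2.3}
\end{align}
\end{prop}

\begin{proof}
Almost surely $E'$ and $F'$ have dimension $s$. Write $\beta=\beta(E,F)$. Since $\beta(E',F')\ge\beta$, in proving (\ref{2.2}) we may assume $0<\beta<\pi/2$ and $s\le r/6$.

Condition on $G|_F$, which fixes $F'$, and choose a subspace $E_1\subset E\cap F'^\perp$ of dimension $r-s$. The map $I-P_F$ is injective on $E$. Hence there is a complement $E_2$ of $E_1$ in $E$ such that $U_1=(I-P_F)E_1$ and $U_2=(I-P_F)E_2$ are orthogonal. Condition also on $G|_{U_1}$. This fixes $G|_{E_1}$, while $G|_{U_2}$ remains standard Gaussian.

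Let the rows of $\Pi$ be orthonormal eigenvectors for the $2s$ smallest eigenvalues of $GP_{E_1}G^\top$. We have $GP_{E_1}G^\top\le GP_EG^\top$, and unconditionally $G|_E$ consists of $r-s$ rows of an $r\times r$ standard Gaussian matrix. By interlacing and (G3) with $j=3s$,
$$
\|\Pi GP_{E_1}\|\le Cs/\sqrt r
$$
outside an event of probability $Ce^{-cs}$. For $w\in E_2$, the vector $\Pi G(I-P_{E_1})w$ equals $\Pi G(I-P_F)w$ plus a linear function of $w$ which is fixed by the conditioning. So by (\ref{2.1}), with probability at least $1-e^{-s}$,
$$
|\Pi G(I-P_{E_1})w|\ge c\sqrt s\,|(I-P_F)w|\ge c\sqrt s\,\tan\beta\,|P_{F'}w|\qquad(w\in E_2).
$$
Now let $v\in E'$ have component $w$ in $E_2$. Then $P_{F'}w=P_{F'}v$, and $Gv=0$ gives $G(I-P_{E_1})w=-GP_{E_1}(I-P_{F'})v$. Therefore
$$
c\sqrt s\,\tan\beta\,|P_{F'}v|\le(Cs/\sqrt r)\,|(I-P_{F'})v|,
$$
which is (\ref{2.2}).

For (\ref{2.3}) put $\sigma=\|P_E-P_F\|$, $X=(GP_F)^+$ and $Z=XG(I-P_F)P_E$. Since $XGP_F=P_F-P_{F'}$, for $v\in E'$ we have
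$$
(I-P_{F'})v=(I-P_F)v-ZP_{F'}v-Z(I-P_{F'})v.
$$
By (G2) we may assume $\|X\|\le C\sqrt r/s$ and $\|X\|_F\le C\sqrt{r/s}$. Applying (G1) conditionally on $G|_F$ gives, with the required probability, $\|ZP_{F'}\|\le C\sigma\sqrt{r/s}$ and $\|Z\|\le C\sigma r/s\le1/2$. This proves (\ref{2.3}).
\end{proof}

\section{A completion by few rows and columns, and proof of Proposition \ref{P1}}\label{S3}
In this section $k=4$. Fix $0<\delta<1/100$ and a multiple $r$ of $4$ with $r\ge100/\delta$. Constants may depend on $\delta$ and $r$. For $N$ divisible by $4$ put
$$
m=4\lceil N^{1/2+10\delta}\rceil,\qquad n=N-m,
$$
and let $B(x)=\sum x_iB_i$ be the top left $(n-r)\times n$ block of $A(x)$. We will prove the following.

\begin{prop}\label{P4}
With probability $1-o(1)$ there are real $N\times N$ matrices $\tilde A_1,\dots,\tilde A_4$, with top left blocks $B_1,\dots,B_4$ and all other entries in $[-1,1]$, such that $\tilde A(x)$ is invertible and $\|\tilde A(x)^{-1}\|\le N^C$ for every $x\in S^3$.
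\end{prop}

Even functions on $S^3$ are regarded as functions on $\RP^3$, with distance $d(x,y)=\arccos|\langle x,y\rangle|$ and volume element $dy$. In any dimension divisible by $4$, let $J(x)$ be the direct sum of copies of left multiplication by the quaternion $x$. It is linear in $x$ and $J(x)^\top J(x)=|x|^2I$.

\subsection{A frame for the kernel}
Let $P(x)$ be the orthogonal projection onto $\ker B(x)$.

\begin{prop}\label{P5}
With probability $1-o(1)$, for all $x,y\in S^3$ the matrix $B(x)$ has full rank, $\|B(x)^+\|\le n$, and
\begin{equation}\label{3.1}
\|P(x)-P(y)\|\le n^{1/2+\delta}d(x,y),\qquad\|P(x)P(y)\|\le\frac{n^{-1/2+\delta}}{d(x,y)}.
\end{equation}
On this event there is a map $V:\RP^3\to\R^{n\times r}$, with Lipschitz constant at most $Cn^{1/2+\delta}$, such that the columns of $V(x)$ are an orthonormal basis of $\ker B(x)$.
\end{prop}

\begin{proof}
First fix $x$. We have $\Pr(\chi^2_{r+1}\le n^{-\delta})\le Cn^{-50}$, so (G2) gives $\|B(x)^+\|_F\le n^{(1+\delta)/2}$ outside an event of probability $Cn^{-49}$. The derivative of $P$ in a unit direction $\xi\perp x$ is $-B(x)^+B(\xi)P(x)$ plus its transpose, and $B(\xi)$ is independent of $B(x)$. By (G1), this derivative has norm at most $\frac12n^{1/2+\delta}$ outside an event of probability $Cn^{-49}$.

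Next fix $x,y$ with $0<d=d(x,y)<\pi/2$. Each row of $(B_1,\dots,B_4)$ is a standard Gaussian vector in $\R^4\otimes\R^n$, and $B(x)v=0$ means that $x\otimes v$ is orthogonal to all of these. Apply (\ref{2.2}) to $x\otimes\R^n$ and $y\otimes\R^n$, using the first $n-s$ rows, with $s=\lceil n^\delta\rceil$. The remaining rows only make the kernels smaller, so
$$
\cos d\,\|P(x)P(y)\|\le C\sqrt{s/n}\,\cot d
$$
with probability at least $1-Cne^{-cs}$.

By a union bound, these estimates hold on $n^{-6}$-nets of the pairs $(x,\xi)$ and $(x,y)$, which have $O(n^{36})$ points. We may also assume $\|B_i\|\le3\sqrt n$. The least singular value of $B(x)$ is then $C\sqrt n$-Lipschitz, so $B(x)$ has full rank and $\|B(x)^+\|\le n$ everywhere. Consequently the first two derivatives of $P$ are $O(n^3)$, and (\ref{3.1}) extends from the nets to all points. (Its second inequality is trivial for $d\le n^{-1/2}$.)

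The kernels form a vector bundle of rank $r$ over $\RP^3$. Since $4$ divides $n-r$, the map $J(x)^\top B(x)$ is defined. It is even in $x$, and it trivialises the orthogonal complement of this bundle. A stably trivial bundle whose rank exceeds the dimension of the base is trivial \cite{Hu94}. Hence there is a continuous orthonormal frame $V_0$.

To control the Lipschitz constant we rebuild the frame cell by cell, as in \cite{FW13}. Subdivide the boundary of $[-1,1]^4$ into equal cubes and project to $\RP^3$. Take the mesh to be a small multiple of $n^{-1/2-\delta}$, so that $P$ varies by at most $1/2$ on each cell. On a closed cell $Q$, choose an orthonormal frame $W$ at one point and put $W_Q(x)=P(x)W(W^\top P(x)W)^{-1/2}$. After $Q$ is rescaled to a unit cube, $W_Q$ is $C$-Lipschitz, and frames $V$ over $Q$ correspond to maps $W_Q^\top V:Q\to O(r)$. It suffices to make all these maps $C$-Lipschitz.

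Keep $V_0$ at the vertices. On each edge replace it by a shortest constant speed path in the same homotopy class relative to the endpoints. These paths have bounded length because the universal cover of $SO(r)$ is compact. The resulting frame on the boundary of each square is homotopic to $V_0$, and so extends over the square. Any frame on the boundary of a cube extends over the cube, because $\pi_2(O(r))=0$.

In both cases the extension can be taken with bounded Lipschitz constant. By the Arzel\`a--Ascoli theorem, the null-homotopic $C$-Lipschitz maps from the boundary of the unit square or cube to $O(r)$ contain a finite net, of mesh less than half the injectivity radius. Fix a Lipschitz extension of each member of the net, and join any given map to a nearby member by geodesics in a collar.
\end{proof}

From now on $B$ and $V$ are fixed as in Proposition \ref{P5}.

\subsection{A polynomial substitute for the frame}
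Appending the $r$ rows $V(x)^\top$ to $B(x)$ gives an invertible matrix for every $x$, but these rows are not linear in $x$. We first replace them by polynomials which can be evaluated in few steps. A direct approximation of $V$ would use about $n^{3/2}$ matrix coefficients. The second inequality in (\ref{3.1}) allows us to superpose the values of $V$ along a whole surface, so that about $n^{1/2}$ coefficients suffice. The superposition is done by random features, in the spirit of \cite{RR07}.

Let $D=\lceil n^{1/2+2\delta}\rceil$ and $f(t)=(\sin Dt/(D\sin t))^6$. As $f$ is the cube of a Fej\'er kernel,
$$
f(\theta-\theta')+f(\theta+\theta')=\sum_{j=0}^{3D}\gamma_j\cos2j\theta\,\cos2j\theta',\qquad\gamma_j\ge0,\quad\sum_j\gamma_j=2.
$$
For $\theta,\theta'\in[0,\pi/2]$ this function is nonnegative and at most $C(1+D|\theta-\theta'|)^{-6}$. It is at least $c$ when $|\theta-\theta'|\le1/D$.

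Fix $\eta_1,\dots,\eta_{10}\in S^3$ such that the $\eta_\nu\eta_\nu^\top$ are a basis of the symmetric $4\times4$ matrices, and put $\theta_\nu(x)=d(x,\eta_\nu)$. The numbers $\cos^2\theta_\nu(x)$ are linear coordinates of $xx^\top$, so
$$
c\,d(x,y)\le\max_\nu|\theta_\nu(x)-\theta_\nu(y)|\le d(x,y).
$$
Let $h_\nu(x,y)$ be the above function at $(\theta,\theta')=(\theta_\nu(x),\theta_\nu(y))$, and let $h=h_1\cdots h_{10}$. Then
\begin{equation}\label{3.2}
c\,\mathbf 1_{\{d(x,y)\le1/D\}}\le h(x,y)\le C(1+Dd(x,y))^{-6}.
\end{equation}
With auxiliary independent standard Gaussian variables $g_{\nu j}$, define
$$
\phi(x)=\prod_{\nu=1}^{10}\sum_{j=0}^{3D}\sqrt{\gamma_j}\,g_{\nu j}\cos2j\theta_\nu(x),
$$
so that $\E\phi(x)\phi(y)=h(x,y)$. Define also
\begin{equation}\label{3.3}
\Psi(x)=D^3\phi(x)\int h_1(x,y)\phi(y)V(y)^\top dy=\phi(x)\sum_{j=0}^{3D}\cos(2j\theta_1(x))\,M_j.
\end{equation}
Here the $r\times n$ matrices $M_j$, obtained by expanding $h_1$, do not depend on $x$. Let $\Phi$ be the average of $\ell=\lceil n^{7\delta}\rceil$ independent copies of $\Psi$.

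\begin{prop}\label{P6}
For large $n$ the auxiliary variables can be given values in $[-n,n]$ such that the least singular value of $\Phi(x)V(x)$ is at least $c$ for every $x$.
\end{prop}

\begin{proof}
Fix $x$. By (\ref{3.2}) and the Lipschitz bound for $V$,
\begin{equation}\label{3.4}
\E\,\Psi(x)V(x)=D^3\int h_1(x,y)h(x,y)V(y)^\top V(x)\,dy=w(x)I+O(n^{-\delta}),
\end{equation}
where $w(x)=D^3\int h_1h\,dy\ge c$.

An entry of $\Psi(x)V(x)$ has the form $\phi(x)D^3\int b(y)\phi(y)\,dy$, where $|b(y)|\le h_1(x,y)\|P(x)P(y)\|$. By the Cauchy--Schwarz inequality and (G4), its second moment is at most
\begin{equation}\label{3.5}
CD^6\iint h(y,y')|b(y)||b(y')|\,dy\,dy'\le CD^3\int b(y)^2dy.
\end{equation}
A level set of $\theta_1$ is a distance sphere, and meets a ball of radius $t$ in area at most $Ct^2$. The coarea formula therefore gives
$$
\int_{d(x,y)\le t}h_1(x,y)^2dy\le Ct^2/D.
$$
Use $\|P(x)P(y)\|\le1$ for $d(x,y)\le n^{-1/2}$, and (\ref{3.1}) on each dyadic shell outside this ball. It follows that (\ref{3.5}) is at most $CD^2n^{-1+2\delta}\log n\le Cn^{6\delta}\log n$.

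Each entry of $\Phi(x)V(x)$ is thus a polynomial of degree $20$ in Gaussian variables, with variance at most $Cn^{-\delta}\log n$. By (G4), it is within $n^{-\delta/4}$ of its mean outside an event of probability smaller than any fixed power of $n$. With probability $1-o(1)$ all the auxiliary variables lie in $[-n,n]$, and then $\Phi V$ is $n^C$-Lipschitz. A union bound over a net of polynomial size, together with (\ref{3.4}), completes the proof.
\end{proof}

\subsection{Linearisation}
We now express the condition $\Phi(x)v=0$ by equations which are linear in $x$, at the cost of extra unknowns. This is the familiar way of turning a formula into a determinant \cite{Va79}. Here it has to be done with pivots that are invertible on the whole sphere, and with polynomially bounded condition number.

\begin{proof}[Proof of Proposition \ref{P4}]
Fix $\Phi$ as in Proposition \ref{P6}. The basic step takes an index $\nu$ and inputs $Z_0,\dots,Z_{3D}\in\R^r$. Each input is a linear function, independent of $x$, of unknowns already introduced. Put $Y=J(\eta_\nu)^\top J(x)$, and introduce unknowns $z_j^\pm\in\R^r$ and equations
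\begin{equation}\label{3.6}
Y^\top(z_j^+-Z_j)=Yz_{j+1}^+,\qquad Y(z_j^--Z_j)=Y^\top z_{j+1}^-\qquad(0\le j\le3D),
\end{equation}
where $z^\pm_{3D+1}=0$. There are as many new equations as new unknowns, and their coefficients are linear forms in $x$.

For $x\in S^3$ the matrix $Y$ is orthogonal and $Y+Y^\top=2\langle\eta_\nu,x\rangle I$. Hence $z_0^\pm=\sum_jY^{\pm2j}Z_j$, and
$$
\tfrac12(z_0^++z_0^-)=\sum_{j=0}^{3D}\cos(2j\theta_\nu(x))\,Z_j.
$$
We call the left side the output of the step. If the equations hold up to errors of norm at most $1$, and the inputs are in error by at most $e$, then by orthogonality each new unknown is in error by at most $(3D+1)(1+e)$.

Begin with an unknown $v\in\R^n$. By (\ref{3.3}), $\Psi(x)v$ is the output of eleven steps. The first has inputs $M_jv$. Each of the other ten has inputs $\sqrt{\gamma_j}\,g_{\nu j}$ times the preceding output. Doing this for all $\ell$ copies uses $m_0=22(3D+1)r\ell$ scalar unknowns, and $m_0\le m$ for large $N$. Let $z_{\rm out}$ be the average of the $\ell$ final outputs. Take a further unknown $z'\in\R^{m-m_0}$, and consider the system
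$$
B(x)v=0,\qquad\text{all the equations (\ref{3.6})},\qquad J(x)z_{\rm out}=0,\qquad J(x)z'=0.
$$
It has $(n-r)+m_0+r+(m-m_0)=N$ equations in $N$ unknowns. Its matrix $\tilde A(x)$ is linear in $x$, has coefficients at most $N^C$, and has first $n-r$ rows $(B(x)\ \ 0)$.

Let $x\in S^3$ and suppose that $\tilde A(x)$ maps the vector of unknowns to a vector of norm at most $1$. Then $|(I-P(x))v|\le n$. Errors pass through only eleven steps, so $|z_{\rm out}-\Phi(x)v|\le N^C$. As $|z_{\rm out}|\le1$, we get $|\Phi(x)P(x)v|\le N^C$. Proposition \ref{P6} now gives $|v|\le N^C$, and then (\ref{3.6}) bounds the $z_j^\pm$ by $N^C$; also $|z'|\le1$. Thus $\tilde A(x)$ is invertible and $\|\tilde A(x)^{-1}\|\le N^C$. Finally, dividing the last $m+r$ rows by a fixed power of $N$ puts their coefficients in $[-1,1]$ and only changes $C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Condition on blocks $B_i$ for which Proposition \ref{P4} holds, with constant $C$. The matrices $A_1,\dots,A_4$ have at most $12mN$ other entries, and these are independent standard Gaussians. If each is within $N^{-C-2}$ of the corresponding entry of $\tilde A_i$, then $\|A(x)-\tilde A(x)\|\le2N^{-C-1}$ on $S^3$, and so every $A(x)$ is invertible. Hence
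$$
p_N^{(4)}\ge\tfrac12\big(cN^{-C-2}\big)^{12mN}\ge\exp(-N^{3/2+11\delta})
$$
for large $N$. Since $\delta$ is arbitrary and $p^{(3)}_N\ge p^{(4)}_N$, the result follows.
\end{proof}

\begin{remark}
The quaternions are used only to trivialise the kernel bundle and to supply the pivots in the last $m+r$ rows. The block $B$, which contains all but a fraction $O(N^{-1/2+10\delta})$ of the entries, is a typical Gaussian sample. In the example behind (\ref{1.2}), on the other hand, the quaternionic structure dominates the whole matrix.
\end{remark}

\section{Proof of Proposition \ref{P2}, and tensor rank}\label{S4}
In \S\S\ref{S4.1}--\ref{S4.3} we take $k=3$. Fix an integer $T\ge20$, on which constants may depend, and put
$$
q=N^{1/T},\qquad L=\log N,\qquad r_t=\lceil N/q^t\rceil\quad(0\le t\le T-1).
$$
Fix $\Omega_0\subset S^2$ with $cN\le|\Omega_0|\le N$, such that the angles $d(x,y)$ between distinct points lie in $[N^{-1/2},1]$. Counting points in dyadic annuli gives
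\begin{equation}\label{4.1}
\sum_{y\in\Omega_0\setminus\{x\}}d(x,y)^{-2}\le CNL\qquad(x\in\Omega_0).
\end{equation}
Let $a_1,\dots,a_N\in\R^3\otimes\R^N$ be the rows of $(A_1,A_2,A_3)$, so that $(A(x)v)_i=\langle a_i,x\otimes v\rangle$. For $x\in\Omega_0$ define
$$
K_{x,t}=(x\otimes\R^N)\cap\{a_1,\dots,a_{N-r_t}\}^\perp.
$$
This space almost surely has dimension $r_t$. Let $P_{x,t}$ be the projection onto it. We will show that no direction is shared by many of these spaces. The last row then has to meet almost $N$ essentially independent sign conditions.

\subsection{The effect of a typical block of rows}\label{S4.1}

\begin{prop}\label{P7}
Fix $c_0>0$. Let $q\le s<r\le N$, $\Lambda\ge L^3$ and $\Omega\subset\Omega_0$. Suppose the $r$-dimensional spaces $K_x\subset\R^{3N}$, $x\in\Omega$, satisfy
$$
\tan\beta(K_x,K_y)\ge c_0\,d(x,y)\sqrt{N/r},\qquad\Big\|\sum_{x\in\Omega}P_{K_x}\Big\|\le\Lambda r.
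$$
If $G$ is an $(r-s)\times3N$ standard Gaussian matrix, then
$$
\Big\|\sum_{x\in\Omega}P_{K_x\cap\ker G}\Big\|\le9L\Lambda s
$$
with probability $1-o(1)$, where the $o(1)$ depends only on $N$, $T$ and $c_0$.
\end{prop}

\begin{proof}
We use the trace exponential method for matrix martingales \cite{AW02,Ol09}. Reveal the rows of $G$ one at a time. When the spaces have dimension $j$, let $P_x$ denote the projections, and put $S_j=\sum_xP_x$ and $\omega_j=\max_x\sum_y\Tr P_xP_y$. By (\ref{2.2}), with probability $1-o(1)$ we have $\Tr P_xP_y\le Cj^2/(Nd(x,y)^2)$ for all $j$ and all $x\ne y$. Then (\ref{4.1}) gives
\begin{equation}\label{4.2}
\omega_j\le Cj^2L.
\end{equation}
The next row $g$ replaces $P_x$ by $P_x-P_xgg^\top P_x/|P_xg|^2$. With probability $1-o(1)$, at every step and for every $x$,
\begin{equation}\label{4.3}
|P_xg|^2\le j+j^{2/3}.
\end{equation}
When this holds, $S_{j-1}\le S_j-W/(j+j^{2/3})$, where $W=\sum_xP_xgg^\top P_x$.

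Conditionally on the earlier rows $\E W=S_j$, and Wick's formula gives
$$
\E W^2=S_j^2+\sum_{x,y}\big(\Tr(P_xP_y)\,P_xP_y+P_xP_yP_xP_y\big)\le(\|S_j\|+2\omega_j)S_j.
$$
For the inequality, note that the quadratic form of the $(x,y)$ term at a vector $e$ is at most $2\Tr(P_xP_y)|P_xe||P_ye|$.

Set $\lambda_j=(j/r)^{1/L}/(\Lambda j)$, which lies between $1/(3\Lambda j)$ and $1/(\Lambda j)$, and set $\tau=\lambda_{j-1}/(j+j^{2/3})$. Suppose that (\ref{4.2}) holds and that $\lambda_j\|S_j\|\le3L$. Since $e^{-w}\le1-w+w^2/2$ for $w\ge0$,
$$
\E e^{-\tau W}\le e^{-\tau'S_j},\qquad\tau'=\tau-\frac{\tau^2}2(\|S_j\|+2\omega_j)=\frac{\lambda_{j-1}}j\big(1+O(L^{-2})\big).
$$
On the other hand $\lambda_{j-1}-\lambda_j=(\lambda_{j-1}/j)(1-1/L+O(1/j))$, which is at most $\tau'$ for large $N$. The Golden--Thompson inequality therefore yields
$$
\E\Tr e^{\lambda_{j-1}S_j-\tau W}\le\Tr e^{\lambda_jS_j}.
$$
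Consider $\Tr e^{\lambda_jS_j}$ as $j$ decreases. Set it to zero once (\ref{4.2}) or (\ref{4.3}) fails, and stop it once it exceeds $N^3$. By monotonicity of the trace exponential, this is a nonnegative supermartingale. Its initial value is at most $9N$, so it exceeds $N^3$ with probability at most $9/N^2$. Hence $\lambda_s\|S_s\|\le3L$ with probability $1-o(1)$.
\end{proof}

\subsection{Stability under atypical rows}\label{S4.2}
The failure probability in Proposition \ref{P7} is far too large for our purpose. We reduce it by allowing a small fraction of the points $x$ to be discarded at each stage. Write $\rho_j=\rho_j(x,y)=d(x,y)\sqrt{N/r_j}$.

\begin{prop}\label{P8}
Let $0\le t\le T-1$ and let $N$ be large. With probability at least $1-t\exp(-\frac12Nq^{-11})$ there is a set $\Omega\subset\Omega_0$, determined by the first $N-r_t$ rows and with $|\Omega|\ge(1-\frac t{2T})|\Omega_0|$, such that for all $j\le t$ and all distinct $x,y\in\Omega$,
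\begin{enumerate}
\item[(a)] $\tan\beta(K_{x,j},K_{y,j})\ge c\rho_j$;
\item[(b)] $\|P_{x,j}-P_{y,j}\|\le C\rho_j$ whenever $\rho_j\le q^{-2}$;
\item[(c)] $\|\sum_{x\in\Omega}P_{x,j}\|\le L^{3+2j}r_j$.
\end{enumerate}
\end{prop}

\begin{proof}
For $t=0$ take $\Omega=\Omega_0$. All principal angles between $K_{x,0}$ and $K_{y,0}$ equal $d(x,y)$, so (a)--(c) hold. We now pass from $t$ to $t+1$. As there are fewer than $T$ steps, the constants may worsen at each one.

Condition on the first $N-r_t$ rows, and suppose that $\Omega$ is as stated. Abbreviate $r=r_t$, $K_x=K_{x,t}$ and $P_x=P_{x,t}$. From (b), with no restriction on $\rho_j$,
\begin{equation}\label{4.4}
\|P_{x,j}-P_{y,j}\|\le Cq^2\rho_j\qquad(j\le t).
\end{equation}

For an $(r-r_{t+1})\times3N$ matrix $G$ put $K_x^G=K_x\cap\ker G$. Let $\mathcal G$ be the set of $G$ with the following properties, for all $x,y\in\Omega$. The matrix $GP_x$ has full row rank, the conclusions of Propositions \ref{P3} and \ref{P7} hold with $s=r_{t+1}$, and
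$$
\|(GP_x)^+\|\le Cq/\sqrt r,\qquad\|G|_{K_x+K_y}\|\le C\sqrt r.
$$
This set has Gaussian measure at least $1/2$. By (G1), outside an event of probability $\exp(-\frac12Nq^{-11})$, the actual next block of rows can be written as
$$
G+u,\qquad G\in\mathcal G,\quad\|u\|_F^2\le Nq^{-11}.
$$
The rest of the argument is deterministic.

By (c), $\sum_{x\in\Omega}\|uP_{x,j}\|_F^2\le Nq^{-11}L^{3+2j}r_j$. After discarding $o(N)$ points of $\Omega$ we may therefore assume
\begin{equation}\label{4.5}
\|uP_{x,j}\|\le q^{-5}\sqrt{r_j}\qquad(x\in\Omega,\ -1\le j\le t),
\end{equation}
with the convention $P_{x,-1}=I$, $r_{-1}=N$. Put $Y_x=(GP_x)^+uP_x$. It has range in $K_x$, and $G+u=G(I+Y_x)$ on $K_x$. Hence
\begin{equation}\label{4.6}
\|Y_x\|\le Cq^{-4},\qquad(I+Y_x)K_{x,t+1}=K_x^G.
\end{equation}

We also need $Y_x$ to vary slowly with $x$. The spaces $K_{x,j}$ decrease with $j$, so
$$
P_x-P_y=-P_y(I-P_x)+\sum_{j=0}^tP_{y,j-1}(I-P_{y,j})P_{x,j}P_x.
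$$
Together with (\ref{4.4}) and (\ref{4.5}), this gives $\|u(P_x-P_y)\|\le Cq^{-5/2}\rho_t\sqrt r$. The perturbation bound for pseudo-inverses \cite{We73},
$$
\|X^+-X'^+\|\le3\max(\|X^+\|,\|X'^+\|)^2\,\|X-X'\|,
$$
gives $\|(GP_x)^+-(GP_y)^+\|\le Cq^4\rho_t/\sqrt r$. Combining these two estimates with (\ref{4.5}) and (\ref{4.6}),
\begin{equation}\label{4.7}
\|Y_x-Y_y\|\le Cq^{-1}\min(1,\rho_t).
\end{equation}

For $v\in K_{x,t+1}$ and $w\in K_{y,t+1}$ we have
$$
(I+Y_y)(v-w)=\big[(I+Y_x)v-(I+Y_y)w\big]-(Y_x-Y_y)v.
$$
Let $\beta'=\beta(K_{x,t+1},K_{y,t+1})$ and $\beta^G=\beta(K_x^G,K_y^G)$. Taking $|v|=1$ and minimising over $w$, we obtain
\begin{align}
\|P_{x,t+1}-P_{y,t+1}\|&\le4\|P_{K_x^G}-P_{K_y^G}\|+2\|Y_x-Y_y\|,\label{4.8}\\
\sin\beta'&\ge\tfrac14\sin\beta^G-\|Y_x-Y_y\|.\label{4.9}
\end{align}
If $\rho_{t+1}\le q^{-2}$ then $\|P_x-P_y\|\le C\rho_t\le Cq^{-2}$, so (\ref{2.3}) applies. With (\ref{4.7}) and (\ref{4.8}) this gives (b) for $j=t+1$.

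By (\ref{2.2}), $\tan\beta^G\ge c\rho_{t+1}$. So (\ref{4.7}) and (\ref{4.9}) give $\sin\beta'\ge c\min(1,\rho_{t+1})$. Since $Y_x$ and $Y_y$ have ranges in $K_x$ and $K_y$, (\ref{4.6}) also gives
$$
\cos\beta'\le4\cos\beta^G+Cq^{-4}\cos\beta(K_x,K_y)\le C\min(1,\rho_{t+1}^{-1}).
$$
This proves (a) for $j=t+1$.

Finally, (\ref{4.6}) implies $|P_{x,t+1}e|\le2|P_{K_x^G}e|+Cq^{-4}|P_xe|$ for every vector $e$. Squaring, summing over $x$ and using Proposition \ref{P7},
$$
\Big\|\sum_{x\in\Omega}P_{x,t+1}\Big\|\le72L^{4+2t}r_{t+1}+Cq^{-8}L^{3+2t}r\le L^{5+2t}r_{t+1}.
$$
This is (c). Whether a given subset of $\Omega_0$ satisfies (a)--(c) for $j\le t+1$ depends only on the first $N-r_{t+1}$ rows, so the new set can be chosen as a function of these rows.
\end{proof}

\subsection{The last row}\label{S4.3}

\begin{proof}[Proof of Proposition \ref{P2}]
Take $\Omega$ from Proposition \ref{P8} with $t=T-1$, and condition on $a_1,\dots,a_{N-1}$. Expansion along the last row gives $\det A(x)=\langle a_N,x\otimes v(x)\rangle$, where $v(x)$ is the vector of cofactors. Almost surely $v(x)\ne0$ for all $x\in\Omega$. The unit vector $w_x=x\otimes v(x)/|v(x)|$ lies in $K_{x,T-1}$, so by (c), for large $N$,
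$$
\Big\|\sum_{x\in\Omega}w_xw_x^\top\Big\|\le q^2.
$$
The function
$$
H(a_N)=\sum_{x\in\Omega}\max(\langle a_N,w_x\rangle,0)
$$
therefore has Lipschitz constant at most $q|\Omega|^{1/2}$. Its mean is $|\Omega|/\sqrt{2\pi}$.

If $\det A(x)$ has no zero on $S^2$ then it has constant sign there, and so $H(a_N)=0$ or $H(-a_N)=0$. By (G1) this has conditional probability at most $2\exp(-|\Omega|/(4\pi q^2))$. Thus
$$
p_N^{(3)}\le T\exp\big(-\tfrac12N^{1-11/T}\big)+2\exp\big(-cN^{1-2/T}\big).
$$
It remains to take $T>11/\epsilon$, and to note that $p_N^{(k)}$ is nonincreasing in $k$.
\end{proof}

\begin{remark}\label{R2}
The estimates (\ref{3.1}) indicate that the kernel decorrelates over distances of about $N^{-1/2}$. This divides $S^{k-1}$ into about $N^{(k-1)/2}$ cells. If avoiding zeros has a bounded cost per cell, then
$$
-\log p_N^{(k)}=N^{(k-1)/2+o(1)}\qquad(k\le4,\ 4\mid N),
$$
in agreement with (\ref{1.1}) for $k=2$. For $k=3,4$ this is only a conjecture. Proposition \ref{P2} proves one of its two inequalities for $k=3$, and Proposition \ref{P1} proves the other for $k=4$.
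\end{remark}

\subsection{Tensor rank}\label{S4.4}
We finish with the identification used in the Introduction, following the approach of \cite{BER24}. Let $k\ge3$ and $N\ge2$. The slices of a standard Gaussian $k\times N\times(k-1)N$ tensor span a uniformly distributed subspace $\mathcal L\subset\R^k\otimes\R^N$ of codimension $N$. The rank is at least $(k-1)N$, with equality exactly when $\mathcal L$ is spanned by real elements of the form $x\otimes v$. We may realise $\mathcal L$ as the orthogonal complement of the rows of $(A_1,\dots,A_k)$. It then contains a nonzero such element exactly when $A(x)$ is singular for some real $x\ne0$.

By Bertini's theorem, the complex projectivisation of $\mathcal L$ almost surely meets the Segre variety in a smooth irreducible variety of dimension $k-2\ge1$. This variety spans the projectivisation \cite[Lecture 18]{Ha92}. If it has one real point, then its real points are Zariski dense in it, and so span $\mathcal L$. Hence the rank exceeds $(k-1)N$ with probability exactly $p_N^{(k)}$. For $k=3,4$ and large $N$ divisible by $4$, Propositions \ref{P1} and \ref{P2} place this probability between $\exp(-N^{3/2+\epsilon})$ and $\exp(-N^{1-\epsilon})$.

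\end{document}
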